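# Strong Faithfulness for ELH with Finitely Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric model is strongly faithful to an ontology if it satisfies exactly the axioms that the ontology entails. For $\mathcal{ELH}$, the known constructions either copy an infinite canonical model into the real line or consider only axioms in normal form. We ask which finitely described regions can be faithful for all axioms over a finite signature. We prove that polytopes suffice once vectors are restricted to Cantor dust, that is, to coordinates whose decimal digits are 0 or 1. Every satisfiable ontology has such a model of linear dimension, computable in polynomial time. Vectors outside the model's universe follow a default rule, which is not needed for normalized ontologies. We then show that the usual region shapes fail in every dimension. If a normalized ontology has two inequivalent role names, no model whose regions are all finite unions of convex sets is strongly faithful to it. Neither is any model whose regions are all Pfaffian, which covers semialgebraic regions and feedforward networks with the usual non-periodic activations. A Pfaffian model of size $\sigma$ already errs on an inclusion of size polynomial in $\sigma$.

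## 1 Introduction

Knowledge graph embeddings represent individuals by vectors, so that missing facts can be predicted from geometry. Ontology embeddings also account for the conceptual knowledge in a TBox. Region-based methods do this by assigning regions to concept and role names. An inclusion then holds in the embedding when one region lies inside another.

An embedding that satisfies an ontology may also satisfy axioms that the ontology does not entail. *Strong faithfulness* [17] rules this out. Lacerda, Ozaki, and Guimarães [13] study the property for $\mathcal{ELH}$ and give two constructions. The first addresses arbitrary axioms. It reserves intervals of the real line for each element of a canonical model, which is in general infinite. The second has convex regions and polynomially many parameters, and is faithful for axioms in normal form. Over a finite signature there are only finitely many of those.

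This leaves a question between the two constructions: *which regions with finitely many parameters can be faithful for all axioms?* Copying a finite classical model does not work, since an interpretation with $n$ elements satisfies $\exists r^n.\top\sqsubseteq\exists r^{n+1}.\top$ (see, e.g., [6]). A region in $\mathbb R^m$ has room for infinitely many elements, however. One might expect a sufficiently flexible shape, such as the decision region of a neural network, to do the job.

**Contribution.** We prove that every satisfiable $\mathcal{ELH}$ ontology has a model that is strongly faithful for all axioms over a given finite signature and is specified by polytopes of polynomial size, evaluated on Cantor dust (Section 4). We then show that neither finite unions of convex sets nor Pfaffian regions can achieve this, whatever the dimension and the real parameters (Section 5). The negative results apply to every normalized ontology with two inequivalent role names. They also apply to every satisfiable ontology once the signature has a spare concept name and a spare role name. Finally, we show that model checking on dust models is decidable, and obtain one-dimensional faithful models whose regions are recognized by finite automata (Section 6).

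## 2 Ontology Embeddings

Methods for the $\mathcal{EL}$ family typically represent concepts by balls [12] or boxes [20]. Their formal properties are compared in [5]. Gutiérrez-Basulto and Schockaert [9] consider arbitrary convex regions and construct models for quasi-chained rules.

To our knowledge, earlier strong faithfulness results with finitely many parameters cover only finitely many inequivalent concept inclusions over a given signature. This is so for normalized $\mathcal{ELH}$ [13], for cone models of propositional and bounded-rank $\mathcal{ALC}$ [17], and for box models of DL-Lite$^{\mathcal H}$ [15]. On the negative side, Helly-type arguments give dimension bounds for convex models [9] and limitations of boxes [14]. They depend on convexity, whereas Pfaffian regions need not even be connected.

We borrow several techniques. Types and simulations are standard for $\mathcal{EL}$ [16], and so is the fast growth of the number of concepts with role depth (see, e.g., [6]). Carry-free digit arithmetic is familiar from reductions to Subset Sum. Siegelmann and Sontag [18] use Cantor sets to store unbounded information in a fixed number of reals. Karpinski and Macintyre [10] apply Pfaffian bounds to neural networks. Our count for Pfaffian regions follows the plan of Basu and Vorobjov [2], who bound the number of components left by a set of critical values. Since the regions of complex concepts are themselves projections, we apply that plan to a min-max function.

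## 3 Basic Notions

### 3.1 The Description Logic ELH

Concepts are given by $C,D::=\top\mid\bot\mid A\mid C\sqcap D\mid\exists r.C$, where $A$ is a concept name and $r$ a role name. An *axiom* is a concept inclusion (CI) $C\sqsubseteq D$, a role inclusion (RI) $r\sqsubseteq s$, or an instance query (IQ) $C(a)$ or $r(a,b)$. An *ontology* $\mathcal O$ is a finite set of CIs, RIs, and assertions $A(a)$ and $r(a,b)$. As in [13], it is *normalized* if its CIs have the forms $A_1\sqcap A_2\sqsubseteq B$, $\exists r.A\sqsubseteq B$, and $A\sqsubseteq\exists r.B$, for concept names $A,A_1,A_2,B$. The size of a syntactic object is its number of symbols.

The semantics is the usual one. We allow uncountable domains, which does not affect entailment. Entailment is decidable in polynomial time [1]. We write $r\preceq s$ for $\mathcal O\models r\sqsubseteq s$. Throughout, $\Sigma$ is a finite signature containing the names in $\mathcal O$, and all concepts and axioms are over $\Sigma$.

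### 3.2 Geometric models

We follow [9, 13] and combine pairs of vectors by concatenation, written $\oplus$.

**Definition 1 (Geometric Interpretation).** An $m$-dimensional geometric interpretation $\eta$ assigns a region $\eta(A)\subseteq\mathbb R^m$ to each concept name, a region $\eta(r)\subseteq\mathbb R^{2m}$ to each role name, and a vector $\eta(a)\in\mathbb R^m$ to each individual name. Concepts and axioms are evaluated classically over the domain $\mathbb R^m$. In particular,
$$\eta(\exists r.C)=\{x\mid x\oplus y\in\eta(r)\text{ for some }y\in\eta(C)\}.$$

**Definition 2 (Strong Faithfulness).** We call $\eta$ a *strongly faithful model* of $\mathcal O$ if, for every axiom $\alpha$ over $\Sigma$, we have $\eta\models\alpha$ iff $\mathcal O\models\alpha$.

This is strong IQ and TBox faithfulness in the sense of [13], with no restriction on the form of the axioms.

It is convenient to work on a subset of $\mathbb R^m$ and let all other vectors behave like one default point. Let $\mathcal J$ be a classical interpretation with domain $U\subseteq\mathbb R^m$, and let $x_*\in U$. Put $\pi(x)=x$ for $x\in U$ and $\pi(x)=x_*$ otherwise. The *extension of $\mathcal J$ with default $x_*$* is given by
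$$\eta(a)=a^{\mathcal J},\qquad \eta(A)=\pi^{-1}(A^{\mathcal J}),\qquad \eta(r)=\{x\oplus y\mid(\pi(x),y)\in r^{\mathcal J}\}.$$

**Proposition 3.** *An interpretation and its extension satisfy the same axioms.*

## 4 Strong Faithfulness on Cantor Dust

Consider the Cantor set
$$K=\Big\{\sum_{i\ge1}g_i10^{-i}\ \Big|\ g_i\in\{0,1\}\Big\}.$$
Its powers $K^m$ are called *Cantor dust*.

**Definition 4 (Dust Model).** A *dust model* is specified by rational polytopes $P_\top\subseteq\mathbb R^m$, $P_A\subseteq P_\top$, and $P_r\subseteq P_\top\times P_\top$, together with rational points $a^{\mathcal J}$ and $x_*$ in the *universe* $U=P_\top\cap K^m$. It is the extension, with default $x_*$, of the interpretation $\mathcal J$ with domain $U$ and
$$A^{\mathcal J}=P_A\cap K^m,\qquad r^{\mathcal J}=P_r\cap K^{2m}.$$
It is *plain* if $x_*$ belongs to no concept name and has no successor. The regions are then exactly $P_A\cap K^m$ and $P_r\cap K^{2m}$.

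**Theorem 5.** *Given a satisfiable $\mathcal{ELH}$ ontology $\mathcal O$ and a finite signature $\Sigma\supseteq\mathsf{sig}(\mathcal O)$, one can compute in polynomial time a strongly faithful dust model of $\mathcal O$. Its dimension $m$ is linear in the size of $\mathcal O$ and $\Sigma$, and each polytope is given by $O(m^2)$ linear constraints. The model is plain if $\mathcal O$ entails no CI of the form $\top\sqsubseteq A$ or $\top\sqsubseteq\exists r.\top$, in particular if $\mathcal O$ is normalized.*

The idea is that a vector carries in its digits a finite tree and a pointer to one of its nodes. A role moves the pointer to a child. Every non-entailed CI is then refuted at a vector that carries the syntax tree of its left-hand side.

Let $\mathsf{sub}$ consist of $\top$, the concept names in $\Sigma$, and the subconcepts of $\mathcal O$. Let $Q$, the set of *origins*, consist of the individual names and role names in $\Sigma$ and a symbol $c_{\exists s.E}$ for each $\exists s.E\in\mathsf{sub}$. The origin of a vector records whether it is a named individual, a tree node, or a witness required by the TBox. Put $L=\mathsf{sub}\uplus Q$. A vector $x$ has the following coordinates:

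- two coordinates $x_p,\bar x_p$ for each $p\in L$, where we call $x[p]:=10x_p$ a *switch*;
- *text tracks* $t_p$ for $p\in L$, $\mathit{new}$, and $\mathit{len}$;
- *pointer tracks* $h,u,v$;
- three *slack* coordinates for each clause in Definition 7 below.

For a track $g$ with value in $K$, we write $g_i$ for its $i$-th digit and set $g_0=0$. A *literal* is a digit $g_i$, a digit $g_{i-1}$, a switch $x[p]\in\{0,1\}$, or the negation of one of these. The *values* of the positive literals are $g$, $g/10$, and $x[p]/9$, respectively. Negation turns a value $w$ into $1/9-w$. The value of a literal is thus an affine function of the coordinates, and its $i$-th digit is the truth value of the literal at position $i$.

**Lemma 6.** *A clause with at most four literals holds at every position $i\ge1$ iff there are $s_1,s_2,s_3\in K$ such that the values of its literals sum to $1/9+s_1+s_2+s_3$.*

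On the dust, one linear equation therefore expresses infinitely many Boolean constraints.

**Definition 7.** Below, $E$ and $F$ range over $\mathsf{sub}$. The polytope $P_\top$ consists of the $x\in[0,1]^m$ such that:

- **(U1)** $x_p+\bar x_p=1/10$ for all $p\in L$.
- **(U2)** $x[\top]=1$; $x[E]=0$ if $\mathcal O\models E\sqsubseteq\bot$; $x[E]\le x[F]$ if $\mathcal O\models E\sqsubseteq F$; and $x[E]+x[F]-1\le x[E\sqcap F]$ if $E\sqcap F\in\mathsf{sub}$.

We set $P_A=\{x\in P_\top\mid x[A]=1\}$. The polytope $P_r$ consists of the $x\oplus y\in P_\top\times P_\top$ that satisfy two groups of constraints. The first group is:

- **(R1)** $y[E]\le x[\exists s.E]$ whenever $\exists s.E\in\mathsf{sub}$ and $r\preceq s$.
- **(R2)** $\sum_{q\in Q}y[q]=1$.
- **(R3)** For each individual name $b$: $y[b]\le\sum_{a:\,\mathcal O\models r(a,b)}x[a]$, and $y[b]+y[F]\le1$ if $\mathcal O\not\models F(b)$.
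- **(R4)** For each $c=c_{\exists s.E}$: $y[c]\le x[\exists s.E]$; $y[c]=0$ unless $s\preceq r$; and $y[c]+y[F]\le1$ if $\mathcal O\not\models E\sqsubseteq F$.
- **(R5)** For each role name $s$: $y[s]=0$ unless $s\preceq r$.
- **(R6)** The text tracks of $y$ equal those of $x$.

The second group consists of the equations of Lemma 6 for the following clauses, using the slack coordinates of $y$. Here $h^x$ is the track $h$ of $x$, all other tracks belong to $y$, and (C2) stands for four clauses.

- **(C1)** $u_{i-1}\to u_i$ and $v_{i-1}\to v_i$.
- **(C2)** $h_i\leftrightarrow(h^x_{i-1}\wedge u_i\wedge\neg v_i)$.
- **(C3)** $(u_i\wedge\neg u_{i-1})\to h_i$.
- **(C4)** $(h_i\wedge\mathit{new}_i)\to\neg u_{i-1}$.
- **(C5)** $(h_i\wedge y[p])\to t_{p,i}$ for each $p\in L$.
- **(C6)** $y[s]\to(\mathit{len}_i\vee u_i)$ for each role name $s$.

For $x\in U$, condition (U1) forces every switch to be 0 or 1. The *type* of $x$ is $\{E\in\mathsf{sub}\mid x[E]=1\}$, and its set of *heads* is $H(x)=\{i\mid h_i=1\}$. We say that $x$ *has origin* $q$ if $q$ is the only member of $Q$ with $x[q]=1$, and *no origin* if there is no such member.

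The point $a^{\mathcal J}$ has type $\{F\mid\mathcal O\models F(a)\}$, origin $a$, and all tracks zero. Its slack coordinates are chosen in $\{0,1/9\}$ so that the clause equations hold when $h^x=0$. The default $x_*$ has type $\{F\mid\mathcal O\models\top\sqsubseteq F\}$, no origin, and all tracks and slack coordinates zero. These types satisfy (U2) because $\mathcal O$ is satisfiable. This completes the definition of $\mathcal J$. We now describe how trees are stored.

**Definition 8.** Let $\mathcal I$ be a classical model of $\mathcal O$. An *$\mathcal I$-tree* is a finite ordered tree, possibly empty. Each node $\nu$ carries an element $e_\nu\in\Delta^{\mathcal I}$. Each child $\nu'$ of a node $\nu$ also carries a role name $\rho(\nu')$ with $(e_\nu,e_{\nu'})\in\rho(\nu')^{\mathcal I}$.

Write down the root-to-leaf paths from left to right, each followed by a blank. Let $N$ be the length of the resulting word and $H_\nu$ the set of positions holding $\nu$. The *text* of the tree has a digit 1 exactly in the following places:

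- $t_{E,i}$, for $i\in H_\nu$ and $e_\nu\in E^{\mathcal I}$;
- $t_{\rho(\nu),i}$, for $i\in H_\nu$ and $\nu$ not the root;
- $\mathit{new}_i$, for $i=\min H_\nu$;
- $\mathit{len}_i$, for $1\le i\le N$.

**Example 9.** The syntax tree of $\exists r.(\exists s.A\sqcap\exists s.B)\sqcap\exists r.A$ has a root 0 with children 1 and 4, where 1 has children 2 and 3. The word is
$$0\;1\;2\;\square\;0\;1\;3\;\square\;0\;4\;\square .$$
A pointer to the root has heads $H_0=\{1,5,9\}$. Division by 10 moves them to $\{2,6,10\}=H_1\cup H_4$. The tracks $u$ and $v$ select an interval of these positions. Since position 10 is marked as new, (C4) prevents the selection from mixing the two children.

Three lemmas give Theorem 5. The first concerns all points of $U$, including those whose digits encode no tree.

**Lemma 10.** *For all $x\in U$ and $E\in\mathsf{sub}$, we have $x\in E^{\mathcal J}$ iff $x[E]=1$. Moreover, $\mathcal J\models\mathcal O$.*

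For the other two, fix a model $\mathcal I$ of $\mathcal O$ and an $\mathcal I$-tree. Write $\mathsf{tp}(e)=\{E\in\mathsf{sub}\mid e\in E^{\mathcal I}\}$.

**Lemma 11.** *There are points $x_\nu\in U$, one for each node, such that $x_\nu$ has the text of the tree, type $\mathsf{tp}(e_\nu)$, and heads $H_\nu$. The point of the root has no origin, and $(x_\nu,x_{\nu'})\in\rho(\nu')^{\mathcal J}$ for each child $\nu'$ of $\nu$.*

A *segment* of a set of integers is its intersection with an interval. We say that $e\in\Delta^{\mathcal I}$ *covers* a point $x\in U$ if:

1. $x$ has the text of the tree, and its type is contained in $\mathsf{tp}(e)$;
2. $x[a]=1$ implies $e=a^{\mathcal I}$, for each individual name $a$;
3. $H(x)$ is empty, or is a segment of some $H_\nu$ with $e_\nu=e$.

**Lemma 12.** *If $e$ covers $x$, then $x\in D^{\mathcal J}$ implies $e\in D^{\mathcal I}$, for every concept $D$.*

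**Remark 13 (Number of dimensions).** For plain models of polynomial size, the linear dimension is optimal in the worst case up to a logarithmic factor. Consider $\{A_i\sqcap A_i'\sqsubseteq B\mid 1\le i\le n\}$. For each choice of one name from every pair, a strongly faithful model has a point in the chosen regions and outside $\eta(B)$. That point lies in none of the unchosen regions. Since $f$ linear inequalities have at most $(f+1)^m$ truth patterns on $\mathbb R^m$, a plain model with $f$ inequalities in total has $m\ge n/\log_2(f+1)$.

## 5 Strong Faithfulness on Piecewise Convex and Pfaffian Models

We now show that the shapes commonly used for regions cannot replace the dust.

**Definition 14.** A satisfiable ontology $\mathcal O$ is *branching* over $\Sigma$ if one of the following holds:

1. $\mathcal O$ is normalized, and $\Sigma$ contains role names $r,s$ with $\mathcal O\not\models s\sqsubseteq r$;
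2. $\Sigma$ contains a role name $r$ and a concept name $A$ that do not occur in $\mathcal O$.

For a branching ontology, we define a concept $E_w$ for each binary word $w$. We put $E_\epsilon=\top$ and
$$\begin{aligned}
E_{0w}&=\exists r.\exists s.E_w, & E_{1w}&=\exists s.\exists r.E_w &&\text{in Case 1,}\\
E_{0w}&=A\sqcap\exists r.\exists r.E_w, & E_{1w}&=\exists r.(A\sqcap\exists r.E_w)&&\text{in Case 2.}
\end{aligned}$$
Given $k\ge1$, let $\mathcal E_0=\{E_w\mid w\in\{0,1\}^k\}$. To obtain $\mathcal E_{j+1}$, split $\mathcal E_j$ into pairs and take the concepts $\sqcap_{E\in T}\exists r.E$, where $T$ contains exactly one member of each pair. Thus $|\mathcal E_{j+1}|=2^{|\mathcal E_j|/2}$.

For a role name $r$, concepts $B_1,\dots,B_n$, and a non-empty $S\subseteq\{1,\dots,n\}$, we also consider the CI
$$\alpha_S:\qquad \mathop{\sqcap}_{i\in S}\exists r.\Big(\mathop{\sqcap}_{j\in\{1,\dots,n\}\setminus\{i\}}B_j\Big)\ \sqsubseteq\ \exists r.\Big(\mathop{\sqcap}_{i\in S}B_i\Big).$$

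**Lemma 15.** *Let $\mathcal O$ be branching. Then $\mathcal O$ entails no CI between two distinct members of the same family $\mathcal E_j$. If $B_1,\dots,B_n$ are the $2^k$ concepts $\exists r.E$ with $E\in\mathcal E_0$, then $\mathcal O$ entails none of the $\alpha_S$.*

**Theorem 16.** *Let $\mathcal O$ be branching, and let the region of every concept and role name in $\eta$ be a finite union of convex sets. Then $\eta$ satisfies a CI that $\mathcal O$ does not entail.*

*Proof.* Let $m$ be the dimension, and let $p\ge1$ bound the number of convex pieces of each region. For convex $P\subseteq\mathbb R^{2m}$ and $G\subseteq\mathbb R^m$, the set
$$\exists P.G=\{x\mid x\oplus y\in P\text{ for some }y\in G\}$$
is convex. By induction, the region of a concept of size $\ell$ is a union of at most $p^\ell$ convex sets.

Say that a finite family $\mathcal G$ *generates* a set if that set is a union of intersections of subfamilies of $\mathcal G$. The generated sets are closed under union and intersection, and there are at most $2^{2^{|\mathcal G|}}$ of them. The regions of $\mathcal E_0$ are generated by a family $\mathcal G_0$ of $2^{O(k)}$ convex sets. Here and below, constants may depend on $m$ and $p$.

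Let $\mathcal G_{j+1}$ consist of the convex sets $\exists P.\bigcap\mathcal H'$, where $P$ is a piece of $\eta(r)$ and $\mathcal H'\subseteq\mathcal G_j$ has at most $m+1$ members. For any $\mathcal H\subseteq\mathcal G_j$, Helly's theorem, applied inside the sections $\{y\mid x\oplus y\in P\}$, gives
$$\exists P.\bigcap\mathcal H=\bigcap_{\mathcal H'\subseteq\mathcal H,\ |\mathcal H'|\le m+1}\exists P.\bigcap\mathcal H'.$$
Existential restriction distributes over unions. So $\mathcal G_{j+1}$ generates $\eta(\exists r.E)$ whenever $\mathcal G_j$ generates $\eta(E)$. By induction, $\mathcal G_j$ generates the regions of $\mathcal E_j$.

As $|\mathcal G_{j+1}|\le p(|\mathcal G_j|+1)^{m+1}$, we have $|\mathcal G_3|=2^{O(k)}$. On the other hand,
$$\log_2\log_2|\mathcal E_3|=2^{2^{k-1}-1}-1 .$$
For large $k$, two distinct members of $\mathcal E_3$ therefore have the same region, and Lemma 15 applies. ∎

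In particular, the restriction to axioms in normal form in the convex construction of [13] cannot simply be dropped. We next consider regions that need not have finitely many convex pieces.

**Definition 17 (Pfaffian Regions).** Let $f_1,\dots,f_q$ be analytic functions on $\mathbb R^N$ such that each $\partial f_j/\partial x_i$ is a polynomial in $x,f_1,\dots,f_j$. A polynomial in $x,f_1,\dots,f_q$ is a *Pfaffian function* [11]. It has *size* $\sigma$ if $N$, $q$, and the degrees of all these polynomials are at most $\sigma$. The coefficients are arbitrary reals. A region is *Pfaffian of size $\sigma$* if it is a coordinate projection of the zero set of such a function. A geometric interpretation is Pfaffian of size $\sigma$ if the regions of all its concept and role names are.

This covers every region whose membership test is a finite acyclic circuit with real constants, arithmetic, comparisons, Boolean gates, $\max$, square roots, $\exp$, $\log$, and $\operatorname{erf}$. Indeed, introduce a variable for each gate, describe each gate by equations, and add up their squares. For instance, $t=\max(0,s)$ holds iff $t=a^2$, $t-s=b^2$, and $ab=0$ for some $a,b$. The truth value $t$ of $s\ge0$ is described by $t(t-1)=t(s-a^2)=(1-t)(sa^2+1)=0$ for some $a$. The resulting size is linear in the size of the circuit. So all semialgebraic regions are Pfaffian, as are the decision regions of feedforward networks with ReLU, sigmoid, tanh, GELU, or softmax units. The sine function on the whole line is not covered.

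**Theorem 18.** *There is an absolute constant $c$ with the following property. Let $\eta$ be an $m$-dimensional Pfaffian interpretation of size $\sigma$, let $r$ be a role name, and let $B_1,\dots,B_n$ be concepts of size at most $\ell$. Then $\eta$ violates at most*
$$(n+1)^{m^2}\,2^{\,c\,m^4\sigma^2\ell^2}$$
*of the $2^n-1$ inclusions $\alpha_S$.*

**Corollary 19.** *A branching ontology has no strongly faithful Pfaffian model in any dimension. More precisely, every Pfaffian interpretation of size $\sigma\ge2$ satisfies a CI of size $\sigma^{O(1)}$ and role depth $O(\log\sigma)$ that the ontology does not entail.*

So the dust in Theorem 5 cannot be exchanged for a sphere, a hyperboloid, or any other semialgebraic set.

## 6 Model Checking on Dust Models

Although their regions may have infinitely many components, dust models can be handled algorithmically. Call a subset of $\mathbb R^d$ *recognizable* if a Büchi automaton accepts the decimal expansions of its members, reading the coordinates synchronously. Rational polyhedra are effectively recognizable. Recognizable sets are effectively closed under Boolean operations, products, permutations of coordinates, and projections, and their emptiness is decidable [3, 4].

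**Theorem 20.**

1. *It is decidable whether a given dust model satisfies a given first-order sentence over $\Sigma$.*
2. *Every satisfiable $\mathcal{ELH}$ ontology has, over each finite signature containing its names, a one-dimensional strongly faithful model with recognizable regions and rational individual vectors.*

For the model of Theorem 5, checking an $\mathcal{ELH}$ axiom amounts to entailment from $\mathcal O$. Given $\mathcal O$, it thus takes polynomial time, whether or not the axiom is in normal form.

## 7 Conclusion and discussion

Every satisfiable $\mathcal{ELH}$ ontology has a geometric model of polynomial size that is faithful for all axioms over a given finite signature. Its polytopes are fixed, and larger axioms are refuted by vectors that use more digits. For branching ontologies, neither finite unions of convex sets nor Pfaffian regions achieve this, however many dimensions they use.

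Our construction relies on exact arithmetic with unbounded precision, and we do not claim that such models can be found by training. We leave open whether Corollary 19 extends to all regions definable in o-minimal structures. We also do not know whether convex regions suffice when the dust is replaced by the grid $\mathbb Z^m$.

## A Appendix

### A.1 Omitted proofs for Section 3

**Proof of Proposition 3.** By induction on $C$, we have $x\in\eta(C)$ iff $\pi(x)\in C^{\mathcal J}$. In the case of $\exists r.C$, the successors of $x$ in $\eta$ are the successors of $\pi(x)$ in $\mathcal J$, and $\pi$ fixes them. The claim for CIs and IQs follows because $\pi$ maps onto $U$ and is the identity there. For the same reason, $\eta(r)\subseteq\eta(s)$ iff $r^{\mathcal J}\subseteq s^{\mathcal J}$. ∎

### A.2 Omitted proofs for Section 4

**Proof of Lemma 6.** Suppose $\sum_i\delta_i10^{-i}=0$ for integers with $|\delta_i|\le8$. Then all $\delta_i$ vanish: a first non-zero term has absolute value at least $10^{-i}$, while the later terms contribute at most $\frac89 10^{-i}$.

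Let $k_i\le4$ be the number of true literals at position $i$. Taking $\delta_i=k_i-1-s_{1,i}-s_{2,i}-s_{3,i}$, we see that the equation holds iff $k_i=1+s_{1,i}+s_{2,i}+s_{3,i}$ for all $i$. Suitable digits exist iff every $k_i$ is positive. ∎

The same observation shows that (U1) forces $\{x_p,\bar x_p\}=\{0,1/10\}$ on the dust. Note also that, apart from the bounds $[0,1]$, a slack coordinate occurs only in the equation of its own clause, and only in the second component of a pair. So when we construct a successor $y$ of a given $x$, it suffices to check (U1), (U2), (R1)–(R6), and the clauses. Lemma 6 then supplies the slack coordinates.

**Proof of Lemma 10.** We use induction on $E$. Concept names, $\top$, $\bot$, and conjunctions are immediate from the definition of $P_A$ and (U2). Consider $\exists r.E\in\mathsf{sub}$. If $x$ has an $r$-successor $y\in E^{\mathcal J}$, then $y[E]=1$ by induction, and (R1) gives $x[\exists r.E]=1$.

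Conversely, let $x[\exists r.E]=1$. By (U2), $\exists r.E$ is satisfiable with respect to $\mathcal O$, and hence so is $E$. Let $y$ have type $\{F\mid\mathcal O\models E\sqsubseteq F\}$, origin $c_{\exists r.E}$, the text tracks of $x$, and $h=u=v=0$. Then (U2), (R2)–(R6), and all clauses hold. For (R1), let $y[F]=1$, $r\preceq s$, and $\exists s.F\in\mathsf{sub}$. Then $\mathcal O\models\exists r.E\sqsubseteq\exists s.F$, so $x[\exists s.F]=1$ by (U2). Thus $(x,y)\in r^{\mathcal J}$, and $y\in E^{\mathcal J}$ by induction.

It follows that $\mathcal J$ satisfies the CIs of $\mathcal O$, by (U2), and its concept assertions. If $r\sqsubseteq s\in\mathcal O$, then each constraint of $P_s$ follows from those of $P_r$, so $r^{\mathcal J}\subseteq s^{\mathcal J}$.

Finally, let $r(a,b)\in\mathcal O$. The pair $(a^{\mathcal J},b^{\mathcal J})$ satisfies (R1), because $\mathcal O\models E(b)$ and $r\preceq s$ imply $\mathcal O\models\exists s.E(a)$. It satisfies (R2)–(R6) by definition. The clause equations depend on the first component only through $h^x$, which is zero. They therefore hold by the choice of the slack coordinates of $b^{\mathcal J}$. ∎

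The next two proofs use a consequence of listing paths from left to right.

> (∗) If $\nu$ has children $\nu_1,\dots,\nu_j$, in this order, then $H_\nu+1=H_{\nu_1}\cup\dots\cup H_{\nu_j}$, and each of these sets lies entirely before the next. If $\nu$ is a leaf, all positions in $H_\nu+1$ are blank.

**Proof of Lemma 11.** Each set $\mathsf{tp}(e)$ satisfies (U2), since $\mathcal I\models\mathcal O$. The statement prescribes the text, type, and heads of each point. For the root, take no origin and set $u$, $v$, and the slack coordinates to zero. For a child $\nu'$ of $\nu$, let $r=\rho(\nu')$. Give $x_{\nu'}$ the origin $r$, and put
$$u_i=1\iff i\ge\min H_{\nu'},\qquad v_i=1\iff i>\max H_{\nu'}.$$
Condition (R1) holds because $(e_\nu,e_{\nu'})\in s^{\mathcal I}$ whenever $r\preceq s$. Conditions (R2)–(R6), (C1), and (C3) are immediate, and (C2) follows from (∗). The only head marked as new is $\min H_{\nu'}$, which gives (C4). The definition of the text gives (C5). Finally, $\mathit{len}_i=1$ for $i\le N$ and $u_i=1$ for $i>N$, which gives (C6). ∎

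**Proof of Lemma 12.** We show that if $e$ covers $x$ and $(x,y)\in r^{\mathcal J}$, then some $r$-successor $e'$ of $e$ covers $y$. The lemma then follows by induction on $D$, as all concept names belong to $\mathsf{sub}$.

By (R6), $y$ has the text of the tree. By (R2), it has an origin $q$. If $q$ is not a role name, then $t_q=0$, so $H(y)=\emptyset$ by (C5). There are three cases.

**Case 1 ($q$ is an individual name $b$).** By (R3), there is an $a$ with $x[a]=1$ and $\mathcal O\models r(a,b)$. Hence $e=a^{\mathcal I}$, and we take $e'=b^{\mathcal I}$. By (R3) again, the type of $y$ is contained in $\mathsf{tp}(e')$.

**Case 2 ($q=c_{\exists s.E}$).** By (R4), we have $s\preceq r$ and $x[\exists s.E]=1$. Hence $e$ has an $r$-successor $e'\in E^{\mathcal I}$. By (R4) again, the type of $y$ is contained in $\mathsf{tp}(e')$.

**Case 3 ($q$ is a role name $s$).** By (R5), we have $s\preceq r$. Since $\mathit{len}_{N+1}=0$, clause (C6) gives $u_{N+1}=1$. Let $i_0$ be the least position with $u_{i_0}=1$. By (C1)–(C3), $H(y)$ is a segment of $H(x)+1$ with least element $i_0$. In particular, $H(x)$ is non-empty, so it is a segment of some $H_\nu$ with $e_\nu=e$. Thus $H(y)$ is a segment of $H_\nu+1$.

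By (C5), $t_{s,i_0}=1$. By (∗), position $i_0$ therefore holds a child $\nu'$ of $\nu$ with $\rho(\nu')=s$. Suppose that $H(y)\not\subseteq H_{\nu'}$. Being a segment, $H(y)$ then contains $i=\min H_{\nu''}$, where $\nu''$ is the next sibling of $\nu'$. But then $h_i=\mathit{new}_i=u_{i-1}=1$, contradicting (C4). So $H(y)$ is a segment of $H_{\nu'}$.

We take $e'=e_{\nu'}$, which is an $r$-successor of $e$. Clause (C5) at position $i_0$ shows that the type of $y$ is contained in $\mathsf{tp}(e')$. ∎

**Proof of Theorem 5.** By Proposition 3, it suffices to consider $\mathcal J$. By Lemma 10, $\mathcal J$ satisfies every axiom entailed by $\mathcal O$. Now let $\mathcal O\not\models\alpha$, and let $\mathcal I$ be a model of $\mathcal O$ that violates $\alpha$.

- **$\alpha=C\sqsubseteq D$.** Choose $e\in C^{\mathcal I}\setminus D^{\mathcal I}$. The syntax tree of $C$ has a root and one further node for each occurrence of an existential restriction. Assigning $e$ to the root and choosing witnesses in $\mathcal I$ turns it into an $\mathcal I$-tree. By Lemma 11 and induction from the leaves, the point $x$ of the root belongs to $C^{\mathcal J}$. As $e$ covers $x$, Lemma 12 gives $x\notin D^{\mathcal J}$.
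- **$\alpha=r\sqsubseteq s$.** Some pair lies in $r^{\mathcal I}$ and forms an $\mathcal I$-tree with two nodes. The proof of Lemma 11 gives a pair in $r^{\mathcal J}$ whose second component has origin $r$. By (R5), this pair is not in $s^{\mathcal J}$.
- **$\alpha=D(a)$.** With respect to the empty tree, $a^{\mathcal I}$ covers $a^{\mathcal J}$. Lemma 12 gives $a^{\mathcal J}\notin D^{\mathcal J}$.
- **$\alpha=r(a,b)$.** The pair $(a^{\mathcal J},b^{\mathcal J})$ violates (R3).

There are at most $2|L|+8$ clauses, so $m\le9|L|+29$. Each polytope has $O(|L|^2)$ constraints, and writing them down takes polynomially many entailment tests.

Suppose that $\mathcal O$ entails no CI $\top\sqsubseteq A$ or $\top\sqsubseteq\exists r.\top$. Then the type of $x_*$ contains no concept name and no existential restriction. By (R2)–(R4), a successor of $x_*$ would have a role name as its origin. Since $\mathit{len}=0$, clauses (C6), (C3), and (C2) would then give $u_1=1$, $h_1=1$, and $h^x_0=1$, which is false. So the model is plain. Normalized ontologies satisfy the supposition, because adding an isolated element without concept names preserves their models. ∎

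### A.3 Omitted proofs for Section 5

**Proof of Lemma 15.** We consider only $\bot$-free concepts over the two names chosen in Definition 14. For such a concept $C$, we extend its syntax tree to a model of $\mathcal O$.

In Case 1, put an edge labelled $\rho$ into every role $t$ with $\rho\preceq t$, and leave all concept names empty on the tree. Then add a disjoint model of $\mathcal O$ to interpret the individuals. The result is a model because $\mathcal O$ is normalized. As $s\not\preceq r$, the $r$-edges of the tree are exactly those labelled $r$.

In Case 2, take disjoint copies of a model of $\mathcal O$, one for each node, and identify each node with an element of its copy. Interpret the individuals in one copy, and interpret $r$ and $A$ exactly as in the tree.

Write $C\vdash D$ if the root satisfies $D$. The root satisfies $C$, so $C\nvdash D$ implies $\mathcal O\not\models C\sqsubseteq D$. Whether a node satisfies $D$ depends only on its subtree. Hence
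$$\mathop{\sqcap}_i\exists r.C_i\vdash\exists r.D\quad\text{iff}\quad C_i\vdash D\text{ for some }i.\tag{1}$$

The tree of $E_v$ is a path with $k$ blocks of length two. In each block, the position of the $r$-edge (Case 1) or of the label $A$ (Case 2) determines the corresponding bit of $v$. So $E_v\vdash E_w$ only if $v=w$. By (1) and induction on $j$, no two distinct members of $\mathcal E_j$ are related by $\vdash$. This proves the first claim.

Also by (1), $\sqcap_{j\ne i}B_j\nvdash B_i$ for each $i$. Applying (1) once more shows that the left-hand side of $\alpha_S$ is not related by $\vdash$ to its right-hand side. ∎

For Theorem 18 we use the following known results. We write $b_j$ for the $j$-th Betti number. *Definable* refers to the real field expanded by the Pfaffian functions, which is o-minimal [19].

- **(F1)** If the zero set of a Pfaffian function of size $M$ is compact, the sum of its Betti numbers is $2^{O(M^2)}$ [11; see also 7, 21].
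- **(F2)** Let $X\to Z$ be a continuous definable surjection between compact definable sets, and let $X^{[p]}$ be the $p$-fold fibre product of $X$ over $Z$. Then $b_j(Z)\le\sum_{p=0}^{j}b_{j-p}(X^{[p+1]})$ [8, 21].
- **(F3)** For a compact definable $Z\subseteq\mathbb R^m$, the set $\mathbb R^m\setminus Z$ has $1+b_{m-1}(Z)$ connected components (Alexander duality).

**Proof of Theorem 18.** Let $\mathcal V$ be the family of sets $S$ with $\eta\not\models\alpha_S$. We may assume that it is non-empty. For $S\in\mathcal V$, choose a point $y_S$ that violates $\alpha_S$. For non-empty $T\subseteq\{1,\dots,n\}$, put $D_T=\exists r.\sqcap_{i\in T}B_i$. Then
$$y_S\in\eta(D_T)\quad\text{iff}\quad S\not\subseteq T.\tag{2}$$
Indeed, if $i\in S\setminus T$, then the $i$-th conjunct on the left of $\alpha_S$ implies $D_T$. If $S\subseteq T$, then $D_T$ implies the right-hand side of $\alpha_S$. We construct a compact set of low complexity that separates the points $y_S$ from each other.

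**Step 1: continuous functions for the concepts $D_T$.** Unfold the semantics of $B_i$, using a fresh vector of variables for each existential restriction and a fresh copy of the defining function for each occurrence of a name. Adding up the squares gives a Pfaffian function $F_i(z,\xi_i)\ge0$ of size $O(\sigma\ell)$ such that $z\in\eta(B_i)$ iff $F_i(z,\xi_i)=0$ for some $\xi_i$. Likewise, let $F_0(y,z,\xi_0)\ge0$ describe $y\oplus z\in\eta(r)$. The tuples $\xi_i$ are disjoint, and we add to each one a variable that does not occur in $F_i$.

The finitely many memberships in (2) are witnessed by finitely many zeros of these functions. Choose $R$ larger than their norms, and put
$$G_0=F_0+\big(\|(y,z,\xi_0)\|^2-R^2\big)^2,\qquad G_i=F_i+\big(\|(z,\xi_i)\|^2-R^2\big)^2\quad(i\ge1).$$
Every zero of $G_i$ is a zero of $F_i$. Each chosen zero of $F_i$ becomes a zero of $G_i$ after adjusting the unused variable. Moreover, each $G_i$ tends to infinity with the norm of its arguments. Define
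$$\varphi_T(y)=\min_{z,(\xi_i)}\ \max_{i\in T\cup\{0\}}G_i .$$
For $y$ in a bounded set, the minimum is attained within a fixed compact set, so $\varphi_T$ is continuous. By (2), $\varphi_T(y_S)$ is zero if $S\not\subseteq T$ and positive otherwise.

**Step 2: each value of $\varphi_T$ is accounted for by at most $m+1$ indices.** For $\tau\subseteq\{0,\dots,n\}$ with $1\le|\tau|\le m+1$ and $t\in\mathbb R$, let $X_\tau(t)$ be the set of tuples $(y,z,(\xi_i,\lambda_i)_{i\in\tau})$ such that
$$G_i=t\ \text{ and }\ \nabla_{\xi_i}G_i=0\ \ (i\in\tau),\qquad\sum_{i\in\tau}\lambda_i^2=1,\qquad\sum_{i\in\tau}\lambda_i^2\,\nabla_zG_i=0.$$
We claim that if $\varphi_T(y)=t$, then some $X_\tau(t)$ contains a point over $y$.

Take a minimizing $z$. For each $i\in T\cup\{0\}$, choose $\xi_i$ to minimize $G_i$ with $y$ and $z$ fixed. The maximum is still $t$, and $\nabla_{\xi_i}G_i=0$. Consider the gradients $\nabla_zG_i\in\mathbb R^m$ of the functions with $G_i=t$. If their convex hull missed the origin, a small move of $z$ would decrease all these functions and keep the others below $t$, contradicting minimality. By Carathéodory's theorem, the origin is therefore a convex combination of at most $m+1$ of these gradients. Writing its coefficients as $\lambda_i^2$ proves the claim.

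**Step 3: a separating set.** Fix $y$ and $\tau$, and consider $\sum_{i\in\tau}\lambda_i^2G_i$ as a smooth function of $z$, the $\xi_i$, and a point $\lambda$ on the unit sphere. At a point of $X_\tau(t)$ over $y$, its derivatives in $z$ and the $\xi_i$ vanish. Its gradient in $\lambda$ is $2t\lambda$, which is normal to the sphere. Hence $t$ is a critical value. By Sard's theorem, the values $t$ for which $X_\tau(t)$ has a point over $y$ form a null set.

We can thus choose $\varepsilon>0$, smaller than all positive values $\varphi_T(y_S)$, such that no set $X_\tau:=X_\tau(\varepsilon)$ has a point over any $y_S$. If $0\notin\tau$, the equations of $X_\tau$ do not involve $y$, so $X_\tau$ is empty. If $0\in\tau$, the equations $G_i=\varepsilon$ and $\sum\lambda_i^2=1$ bound all variables, so $X_\tau$ is compact. Let $X$ be the disjoint union of the at most $(n+1)^m$ sets $X_\tau$ with $0\in\tau$. Let $Z\subseteq\mathbb R^m$ be its projection to the $y$-coordinates.

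The set $Z$ is compact and contains no $y_S$. By Step 2, no $\varphi_T$ takes the value $\varepsilon$ outside $Z$. Let $S,S'\in\mathcal V$ be distinct, say with $S\not\subseteq S'$. Then
$$\varphi_{S'}(y_S)=0<\varepsilon<\varphi_{S'}(y_{S'}).$$
So the points $y_S$ lie in distinct components of $\mathbb R^m\setminus Z$.

**Step 4: counting components.** By (F3) and (F2),
$$|\mathcal V|\le1+\sum_{p=0}^{m-1}b_{m-1-p}(X^{[p+1]}).$$
Each $X^{[p+1]}$ in this sum is a disjoint union of at most $(n+1)^{m^2}$ compact sets. Each of these is defined by the equations of at most $m$ sets $X_\tau$, which share only the variables $y$. Those equations involve at most $m(m+1)$ copies of the functions $G_i$. The derivatives of $G_i$ are polynomials of degree $O(\sigma\ell)$ in the same variables and functions $f_j$ as $G_i$ itself. Adding up squares therefore gives a single Pfaffian function of size $O(m^2\sigma\ell)$. Now (F1) yields the stated bound. ∎

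**Proof of Corollary 19.** Apply Theorem 18 to the concepts $B_i$ of Lemma 15, for which $n=2^k$ and $\ell=O(k)$. Since $m\le\sigma$, the interpretation violates at most $2^{O(\sigma^6k^2)}$ of the $2^{2^k}-1$ inclusions $\alpha_S$. For $k=\lceil7\log_2\sigma\rceil+c'$, with a sufficiently large absolute constant $c'$, it therefore satisfies one of them. This CI has size $O(k4^k)$ and role depth $2k+2$. By Lemma 15, it is not entailed. ∎

### A.4 Omitted proofs for Section 6

**Proof of Theorem 20.** The set $K$ is recognizable, and so are rational polytopes and rational points. By the closure properties, automata for all regions of a dust model can be computed. The same properties give an automaton for every first-order formula, and an emptiness test decides sentences. This proves Point 1.

For Point 2, take the interpretation $\mathcal J$ of Theorem 5. Let $\iota:K^m\to K$ be the bijection that places digit $i$ of coordinate $j$ at position $(i-1)m+j$. It maps rational points to rational points, and it carries $\mathcal J$ to an isomorphic interpretation with domain $\iota(U)\subseteq\mathbb R$. The domain, concepts, and roles of this copy are recognizable: an automaton can collect $m$ digits of each argument and then simulate one step of the original automaton. The extension with default $\iota(x_*)$ has recognizable regions by the closure properties. It is strongly faithful by Proposition 3. ∎
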